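\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\renewcommand{\hom}{\mathsf{hom}}
\newcommand{\sub}{\mathsf{sub}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\lms}{\{\mskip-5mu\{}
\newcommand{\rms}{\}\mskip-5mu\}}
\newcommand{\one}{\mathbf 1}
\newcommand{\va}{\mathbf a}
\newcommand{\vb}{\mathbf b}
\newcommand{\gF}{\mathcal F}
\newcommand{\gM}{\mathcal M}
\newcommand{\gP}{\mathcal P}
\newcommand{\gT}{\mathcal T}
\newcommand{\WW}{\mathbb W}
\newcommand{\Kin}{K^{\mathsf{in}}}
\newcommand{\Kpe}{K^{\mathsf{pe}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
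\newtheorem{remark}[theorem]{Remark}

\title{Homomorphism Expressivity of Spectral Invariant\\ Graph Neural Networks Beyond the Adjacency Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral invariant graph neural networks (GNNs) use the eigenspace projections of a graph matrix as edge features. For the adjacency matrix $A$, \citet{gai2025} identified the patterns whose homomorphisms these networks count as the \emph{parallel trees}. Practical models, however, mostly use a Laplacian. We determine the countable patterns, at every depth, for the normalized Laplacian and for all matrices $A+\alpha D$ with $\alpha$ rational, where $D$ is the degree matrix. Only three classes occur. For $\alpha=0$ we obtain all parallel trees, by a new argument that closes a gap in the earlier proof. For every $\alpha\ne0$, which covers the Laplacian and the signless Laplacian, we obtain the parallel trees whose paths have length at most two, together with the $5$-cycle. For the normalized Laplacian we obtain only the trees, so even triangles cannot be counted. We further show that any two of these matrices give incomparable networks, and that homomorphism counts characterize the network only when the matrix is $A$. The latter disproves a conjecture of \citet{zhang2024beyond}.
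\end{abstract}

\section{Introduction}

Eigenvalues and eigenspace projections are classical graph invariants \citep{furer2010}. They can be formed from several matrices, most commonly the adjacency matrix $A$, the Laplacian $L=D-A$ and the normalized Laplacian $\hat L=D^{-1/2}LD^{-1/2}$. In graph learning the two Laplacians dominate. They underlie basis-invariant positional encodings \citep{lim2023,huang2024}, random-walk encodings \citep{ma2023} and resistance distances \citep{zhang2023}.

The theory of these models began with comparisons to the Weisfeiler--Leman (WL) tests \citep{furer2010,rattan2023,arvind2024}. \citet{zhang2024spectral} proved the same lower and upper WL bounds for $A$, $L$ and $\hat L$, which leaves open how the three compare. \citet{gai2025} then obtained an exact description for $A$ in the framework of homomorphism expressivity \citep{zhang2024beyond}: $d$ iterations count precisely the parallel trees of depth at most $d$. Their argument uses the fact that powers of $A$ count walks. Powers of $L$ and $\hat L$ mix walk counts with the degrees met along the walk. Since a GNN can compute degrees, one might expect it to undo this mixing, and Laplacian projections are sometimes described as equivalent to adjacency powers \citep{flora2026}.

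\textbf{Current work.} We show that the mixing cannot be undone, and we determine exactly what it costs. Our main result, Theorem~\ref{thm:main}, extends the theorem of \citet{gai2025} from one matrix to an infinite family containing $A$, $L$, $\hat L$ and $D+A$. To our knowledge, no such characterization was known for any member of the family other than $A$. Our contributions are as follows.
\begin{itemize}[leftmargin=20pt,itemsep=0pt]
\item \textbf{Exact counting power.} We find the countable patterns for each matrix and each number of iterations. For every other pattern, even the density cannot be approximated. The proof also covers $A$, where a lemma in the published maximality argument is false (Remark~\ref{rem:gap}).
\item \textbf{The role of the matrix.} For each matrix in the family there are two graphs that its GNN never separates, but that the eigenvalues of \emph{every} other matrix separate (Theorem~\ref{thm:incomparable}). It follows that homomorphism expressivity exists only for $A$. \citet{zhang2024beyond} had conjectured that it exists for every color refinement algorithm that outputs stable colors.
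\item \textbf{Subgraph counting.} Laplacian GNNs count $k$-cycles exactly when $k\le5$. Normalized Laplacian GNNs count no cycle, and neither do networks based on random-walk probabilities and resistance distances (Corollaries~\ref{cor:cycles} and~\ref{cor:distance}).
\end{itemize}

\section{Preliminaries}

\textbf{Notations.} Unless stated otherwise, graphs are finite, simple and connected, and input graphs $G,H$ have at least two vertices. Multisets are written $\lms\ \rms$. The all-ones vector and matrix are $\one$ and $J$, and $C_k$ is the $k$-cycle. A \emph{leaf} is a vertex of degree one, and a \emph{branch vertex} has degree at least three. An edge is \emph{pendant} if it contains a leaf and \emph{inner} otherwise. The \emph{depth} of a tree is its smallest height over all choices of a root.

\subsection{Spectral invariant GNNs}

We study the family of graph matrices
\[
\gM=\{M_\alpha:\alpha\in\mathbb Q\}\cup\{\hat A\},\qquad M_\alpha=A+\alpha D,\qquad \hat A=D^{-1/2}AD^{-1/2}.
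\]
Negating a matrix or adding $I$ to it only relabels its eigenspaces. Hence $M_{-1}=-L$ represents the Laplacian and $\hat A=I-\hat L$ represents the normalized Laplacian.

Let $M=\sum_{\lambda\in\Lambda}\lambda P_\lambda$ be the spectral decomposition of $M$ on $G$, and put $\gP(u,v)=\{(\lambda,P_\lambda(u,v)):\lambda\in\Lambda\}$. The \emph{spectral invariant GNN with matrix $M$}, or $M$-GNN, is modeled by the color refinement
\[
\chi^{(0)}(u)=M(u,u),\qquad
\chi^{(t+1)}(u)=\big(\chi^{(t)}(u),\lms(\gP(u,v),\chi^{(t)}(v)):v\in V_G\rms\big).
\]
We write $G\equiv^M_dH$ if $G$ and $H$ have the same multiset of colors $\chi^{(d)}$, and $G\equiv^M_\infty H$ if this holds for all $d$.

\begin{remark}\label{rem:init}
\citet{zhang2024spectral} and \citet{gai2025} start from a constant color. For $A$ and $\hat A$ the diagonal is zero, so our refinement is theirs. For $\alpha\neq0$ we supply the degree as the input feature. The constant start recovers it in one iteration, so the two conventions differ by at most one iteration and agree for $d=\infty$.
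\end{remark}

\subsection{Homomorphism expressivity}

Let $\hom(F,G)$ be the number of edge-preserving maps $V_F\to V_G$, and $\sub(F,G)$ the number of subgraphs of $G$ isomorphic to $F$.

\begin{definition}
$\gF^{M,(d)}$ is the class of graphs $F$ such that $G\equiv^M_dH$ implies $\hom(F,G)=\hom(F,H)$. We say that \emph{homomorphism expressivity exists} for $M$ and $d$ if, conversely, $G\equiv_d^MH$ whenever $\hom(F,G)=\hom(F,H)$ for all $F\in\gF^{M,(d)}$.
\end{definition}

This restates the definition of \citet{zhang2024beyond}, who ask for a maximal family whose counts characterize the model. The only candidate for such a family is $\gF^{M,(d)}$.

\section{Homomorphism Expressivity for General Graph Matrices}

\subsection{Main results}

We refine the parallel trees of \citet{gai2025} by bounding the lengths of their paths.

\begin{definition}[\textbf{$\ell$-parallel tree}]
Let $\ell\in\{1,2,\infty\}$ and let $T$ be a tree. Replace each edge $uv$ of $T$ by one or more $u$--$v$ paths with at most $\ell$ edges each, all interior vertices being new and distinct. A simple graph obtained in this way is an \emph{$\ell$-parallel tree} with \emph{skeleton} $T$. We omit $\ell$ when $\ell=\infty$.

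The class $\gT_\ell^{(d)}$ consists of the $\ell$-parallel trees with a skeleton of depth at most $d$. The class $\gT_\ell^{(d)+}$ consists of the graphs obtained from these by attaching any number of new leaves, possibly none, to the vertices of such a skeleton.
\end{definition}

For example, $\gT_1^{(d)+}$ is the class of trees of depth at most $d+1$. The class $\gT_2^{(1)}$ contains $C_3$, $C_4$ and every $K_{2,n}$. The class $\gT_\infty^{(1)}$ contains all cycles.

\begin{theorem}\label{thm:main}
For every $M\in\gM$ and $d\in\mathbb N_+\cup\{\infty\}$,
\[
\gF^{M,(d)}=
\begin{cases}
\gT_\infty^{(d)}&\text{if }M=A,\\[2pt]
\gT_2^{(d)+}\cup\{C_5\}&\text{if }M=M_\alpha\text{ with }\alpha\ne0,\\[2pt]
\gT_1^{(d)+}&\text{if }M=\hat A.
\end{cases}
\]
Moreover:
\begin{itemize}[leftmargin=20pt,itemsep=0pt]
\item For every $F\notin\gF^{M,(d)}$ there is $\varepsilon>0$ such that, for infinitely many $n$, some $n$-vertex graphs $G\equiv^M_dH$ satisfy $|\hom(F,G)-\hom(F,H)|\ge\varepsilon n^{|V_F|}$.
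\item Homomorphism expressivity exists for $M$ and $d$ if and only if $M=A$.
\end{itemize}
\end{theorem}

The description of $\gF^{A,(d)}$ and the existence statement for $A$ form Theorem~3.3 of \citet{gai2025}. We outline the proof in Section~\ref{sec:sketch} and give it in full in Appendix~\ref{app:main}.

\subsection{Implications}

\subsubsection{Comparison between graph matrices}

The countable classes are nested: $\gF^{\hat A,(\infty)}\subsetneq\gF^{M_\alpha,(\infty)}\subsetneq\gF^{A,(\infty)}$ for $\alpha\ne0$. The distinguishing powers are not. Our construction yields the following result, proved in Appendix~\ref{app:incomparable}.

\begin{theorem}\label{thm:incomparable}
For every $M\in\gM$ and every finite set $\gM'\subseteq\gM\setminus\{M\}$, and indeed for $\gM'=\gM\setminus\{M\}$, there are graphs $G\equiv^M_\infty H$ on which each $M'\in\gM'$ has different spectra.
\end{theorem}

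One iteration determines the spectrum (Lemma~\ref{lem:walk}). So the GNNs of two different matrices in $\gM$ are incomparable, whatever positive numbers of iterations they use.

\begin{remark}
\citet[Appendix~F.1]{zhang2024beyond} conjectured that homomorphism expressivity exists for every GNN given by a color refinement algorithm that outputs stable colors. The Laplacian GNN is a counterexample. Admitting disconnected graphs does not change this. Indeed, its equivalence is preserved when the same graph is added disjointly to both sides, and a homomorphism indistinguishability relation with this property is already defined by connected patterns \citep[Theorem~7]{seppelt2024}.
\end{remark}

\subsubsection{Hierarchy}

For $A$, \citet{gai2025} showed that each iteration adds power. For the other matrices, paths already witness this.

\begin{corollary}
With $d\ge 1$ iterations, the total number of walks of length $k$ is determined by the $M_\alpha$-GNN, $\alpha\neq 0$, if and only if $k\le4d+2$. It is determined by the $\hat A$-GNN if and only if $k\le2d+2$. In both cases $d+1$ iterations are strictly stronger than $d$.
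\end{corollary}
\begin{proof}
Walks are homomorphisms from a path. For $\ell\in\{1,2\}$, the longest path graph in $\gT_\ell^{(d)+}$ has $2\ell d+2$ edges, and all shorter ones belong to the class.
\end{proof}

\subsubsection{Subgraph count}

A GNN \emph{subgraph-counts} $F$ if its output determines $\sub(F,\cdot)$. The $A$-GNN subgraph-counts cycles with up to seven vertices \citep{gai2025}. The other matrices do worse.

\begin{corollary}\label{cor:cycles}
For $\alpha\ne0$, the $M_\alpha$-GNN subgraph-counts $C_3$, $C_4$ and $C_5$ with one iteration, and no longer cycle with any number of iterations. The $\hat A$-GNN subgraph-counts no graph that contains a cycle.
\end{corollary}
\begin{proof}
On $n$-vertex graphs, $\hom(F,G)=|\mathrm{Aut}(F)|\,\sub(F,G)+O(n^{|V_F|-1})$. The negative statements therefore follow from the first item of Theorem~\ref{thm:main}. For the positive one, $\sub(F,\cdot)$ is a linear combination of the homomorphism counts of the homomorphic images of $F$ \citep[Section~5.2]{lovasz2012}. For $C_3,C_4,C_5$, these images are the three cycles, the paths with one or two edges, and the triangle with one leaf. All lie in $\gT_2^{(1)+}\cup\{C_5\}$.
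\end{proof}

\begin{remark}
Rationality of $\alpha$ cannot be dropped. Given the degrees of $u$ and $v$, the entries $M_\alpha^k(u,v)$ with $k\le3$ determine $A^3(u,v)+\alpha\,(ADA)(u,v)$. For irrational $\alpha$ this number reveals the integer $A^3(u,v)$, so $\hom(C_6,\cdot)$ becomes countable.
\end{remark}

\subsection{Proof sketch}\label{sec:sketch}

Projections carry the same information as the powers of $M$ (Step~1). From these powers and the degrees of $u$ and $v$, one recovers $A^k(u,v)$ for $k\le\ell$, where $\ell=\infty,2,1$ in the three cases. This shows that the listed patterns are countable (Step~2).

The main task is to exclude all other patterns. We first show that two equivalent \emph{weighted} graphs can be turned into two equivalent simple graphs with nearly the same pattern densities (Step~3). This allows us to design $M$ first and solve for the adjacency matrix afterwards. We take $M$ to be essentially a signed version of the F\"urer graph over a base graph $B$. In its powers, the sign of an edge can be seen only along the thread of degree-two vertices containing that edge. A changed sign can then be hidden from $d$ iterations whenever $B$ has a cycle with three branch vertices, or a path with $2d$ separating branch vertices (Step~4).

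The three classes come from three choices of $B$ (Step~5). For $A$ we take $B=F$. For $M_\alpha$, substituting $A=M_\alpha-\alpha D$ into $\hom(F,\cdot)$ produces terms in which an edge is contracted and a leaf is attached in its place. This creates branch vertices. A $6$-cycle can become a triangle with three branch vertices, while a $5$-cycle is too short. For $\hat A$, substituting $A=D^{1/2}\hat AD^{1/2}$ puts a degree factor on every vertex, so we may attach a leaf to every non-leaf.

\begin{remark}\label{rem:gap}
Ordinary F\"urer graphs do not suffice even for $A$. Lemma~3.21 of \citet{gai2025} states that, for $F\notin\gT_\infty^{(d)}$, the F\"urer graph of $F$ and its twist are not separated in $d$ iterations. Let $d=1$ and let $F$ be the six-vertex tree with two adjacent vertices of degree three. Both graphs then have exactly two vertices of degree four and none of larger degree, and no edge lies on two $4$-cycles. The two vertices are adjacent only in the untwisted graph, where their edge lies on a $4$-cycle. For an edge $uv$, the entry $A^3(u,v)$ is $\deg u+\deg v-1$ plus the number of $4$-cycles through $uv$. So only the untwisted graph has an edge with $A^3(u,v)=8$, and one iteration separates the pair. Our proof shows that their main theorem nevertheless holds.
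\end{remark}

\subsection{Extensions}

\subsubsection{Random walks and distances}

\begin{corollary}\label{cor:distance}
Consider color refinement over all vertex pairs in which the feature of $(u,v)$ consists of both degrees, the shortest-path distance, the resistance distance, and all random-walk probabilities $(D^{-1}A)^k(u,v)$. Its stable output determines neither the number of $k$-cycles, for any $k\ge3$, nor the spectrum of any $M_\alpha$.
\end{corollary}
\begin{proof}
We bound these features by the $\hat A$-GNN, as \citet{zhang2024spectral} do for spectral distances. The color $\chi^{(1)}(u)$ determines $\deg u$ and $\gP(u,u)$. The distance is the least $k$ with $\hat A^k(u,v)\ne0$, and $(D^{-1}A)^k=D^{-1/2}\hat A^kD^{1/2}$. The resistance distance is $\Gamma(u,u)+\Gamma(v,v)-2\Gamma(u,v)$ for the generalized inverse $\Gamma=D^{-1/2}\hat L^{+}D^{-1/2}$ of $L$. So every feature is a function of $(\chi^{(1)}(u),\gP(u,v),\chi^{(1)}(v))$. By induction, the color after $t$ rounds is a function of $\chi^{(t+1)}$. Now apply Corollary~\ref{cor:cycles} and Theorem~\ref{thm:incomparable}.
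\end{proof}

\textbf{Discussions with prior work.} \citet{flora2026} separated resistance-distance refinement from the Laplacian GNN using weighted graphs. Corollary~\ref{cor:distance} gives such a separation on simple graphs, already by the Laplacian eigenvalues. Theorem~\ref{thm:incomparable} also shows that the equivalence between projections and matrix powers \citep{arvind2024,black2024} needs the same matrix on both sides.

\subsubsection{Normalization with self-loops}

Adding self-loops before normalizing, as in \citet{kipf2017}, does not restore cycle counting. The following is proved in Appendix~\ref{app:loops}.

\begin{theorem}\label{thm:loops}
For $M=(D+I)^{-1/2}(A+I)(D+I)^{-1/2}$ and $d\in\mathbb N_+\cup\{\infty\}$, we have $\gF^{M,(d)}=\gT_1^{(d)+}$.
\end{theorem}

\section{Conclusion}

The choice of matrix changes what a spectral invariant GNN can count. We determined the countable patterns for the standard matrices at every depth and showed that no matrix subsumes another. These are worst-case statements. Our counterexamples are large and dense, and we make no claim about accuracy on particular datasets. Natural next questions concern irrational $\alpha$, the joint use of several matrices, and the exact finite-depth classes for $\alpha\neq0$ under a constant initial color (Remark~\ref{rem:init}).

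\appendix

\section{Additional Related Work}

\textbf{Homomorphism counts.} Characterizations of refinement algorithms by homomorphism counts go back to \citet{dvorak2010} and \citet{dell2018}. Recently, \citet{dobben2026} axiomatized the relations that admit such a characterization and gave several that do not. Our class $\gF^{M,(d)}$ is the connected analogue of the class that their Galois correspondence assigns to a relation.

\textbf{Origins of the techniques.} The parity gadgets of Step~4 and the idea of moving a twist are due to \citet{cai1992} and \citet{furer2001}. Their use for proving that a pattern class is maximal follows \citet{roberson2022}, \citet{neuen2024}, \citet{zhang2024beyond} and \citet{gai2025}. The last of these also has the idea that walk counts detect a twist along degree-two paths. \citet{hordan2026} use parity gadgets for spectral counterexamples of a different kind. Step~3 is in the spirit of \citet{hladky2023}, who approximate fractionally isomorphic graphons by fractionally isomorphic graphs. We must control every entry of every power of $M$, and use an algebraic construction for that purpose. Lemma~\ref{lem:complete} is a finite form of the Stone--Weierstrass argument used, for example, by \citet{grebik2022}.

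\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Preparation: threads, obstructions and skeletons}

The \emph{threads} of a graph $B$ are the classes of the equivalence relation on $E_B$ generated by meeting in a vertex of degree two. A thread is a path or a cycle. It remains connected when a branch vertex of $B$ is deleted from it.

\begin{definition}[\textbf{Obstruction}]
A \emph{$d$-obstruction} in $B$ is a subgraph $Q$ of one of two kinds:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item a cycle that contains at least three branch vertices of $B$;
\item for finite $d$, a path whose interior contains $2d$ branch vertices of $B$, each of which separates the two ends of $Q$ in $B$.
\end{enumerate}
\end{definition}

Let $\Gamma$ be a graph and $U$ a nonempty set of vertices containing all those of degree other than two. Cutting at $U$ divides $E_\Gamma$ into \emph{segments}. An \emph{open} segment is a path meeting $U$ exactly in its two ends. A \emph{closed} segment is a cycle meeting $U$ exactly once.

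\begin{fact}\label{fact:skeleton}
\emph{(a)} Suppose no cycle of $\Gamma$ contains three vertices of $U$. Choose one vertex outside $U$ on each closed segment. Then $\Gamma$ is a parallel tree with a skeleton that consists of $U$ and the chosen vertices, and the chosen vertices are leaves of this skeleton.

\emph{(b)} If a skeleton of a parallel tree $\Gamma$ has depth greater than $d$, then $\Gamma$ has a path whose interior contains $2d$ non-leaf vertices of the skeleton, each separating the two ends.
\end{fact}
\begin{proof}
(a) Join two vertices of $U$ if an open segment connects them. This simple graph is connected. It is acyclic, because a cycle would lift to a cycle of $\Gamma$ through three vertices of $U$. Each closed segment consists of two paths to its chosen vertex and adds a leaf. (b) A tree of depth greater than $d$ contains a path with $2d+1$ edges. Replace each of these edges by one of its paths.
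\end{proof}

\subsection{Step 1: From projections to matrix powers}

Put $M^*(u,v)=(M^k(u,v))_{k\ge0}$. The term $k=0$ records whether $u=v$. Define $\psi^{(t)}$ as $\chi^{(t)}$, with $M^*$ in place of $\gP$. The next lemma is standard \citep{arvind2024,black2024,gai2025} and holds for every symmetric graph matrix.

\begin{lemma}\label{lem:walk}
Let $d\ge1$. Then $G\equiv^M_dH$ if and only if $G$ and $H$ have the same multiset of colors $\psi^{(d)}$. In that case $M$ has the same spectrum on $G$ and $H$.
\end{lemma}
\begin{proof}
The color $\psi^{(1)}(u)$ determines $M^*(u,u)$. So the multiset of these colors determines all traces $\tr M^k$, and hence the spectrum. Each $\gP(u,v)$ lists $\Lambda$. Thus either condition forces $G$ and $H$ to have the same $\Lambda$. For fixed $\Lambda$, the Vandermonde system $M^k(u,v)=\sum_\lambda\lambda^kP_\lambda(u,v)$ shows that $\gP(u,v)$ and $M^*(u,v)$ determine each other. By induction, $\chi^{(t)}$ and $\psi^{(t)}$ induce the same partition of $V_G\sqcup V_H$.
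\end{proof}

\subsection{Step 2: The countable patterns}

\begin{lemma}\label{lem:positive}
Every graph in the class listed in Theorem~\ref{thm:main} belongs to $\gF^{M,(d)}$.
\end{lemma}
\begin{proof}
We may assume that $d$ is finite. Call a vertex function, defined on all graphs, \emph{$t$-visible} if its value at $u$ depends only on $\psi^{(t)}(u)$. Products of $t$-visible functions are $t$-visible. If $f(u,v)$ depends only on $(\psi^{(t)}(u),M^*(u,v),\psi^{(t)}(v))$, then $\sum_vf(u,v)$ is $(t+1)$-visible.

Root the skeleton of $F$ so that its height is at most $d$. For a skeleton vertex $x$ with $j_x$ attached leaves, let $h_x(u)$ count the homomorphisms of the part of $F$ below $x$ that send $x$ to $u$. Then
\[
h_x(u)=(\deg u)^{j_x}\prod_{y\text{ child of }x}\ \sum_v h_y(v)\prod_{P}A^{|E_P|}(u,v),
\]
where $P$ ranges over the paths replacing $xy$. It suffices to show that $h_x$ is $t$-visible whenever $x$ has height at most $t$ and $t\ge1$.

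For $M=A$ all $j_x$ are zero, and this follows by induction. For $M=M_\alpha$ with $\alpha\ne0$, the degree is $0$-visible, and the induction uses
\[
A=M-\alpha D,\qquad A^2=M^2-\alpha(DM+MD)+\alpha^2D^2.
\]
For $M=\hat A$, adjacency means $M(u,v)\ne0$. So $\deg u$ is $1$-visible, and each neighbor $v$ has degree $1/(M(u,v)^2\deg u)$. This settles $t=1$, and induction gives the rest.

Finally, $\hom(C_5,G)=\tr(M_\alpha-\alpha D)^5$. A cyclic word of length five has at most two maximal runs of the letter $D$. So every term is a multiple of some
\[
\tr(D^iM_\alpha^kD^jM_\alpha^l)=\sum_u\sum_v(\deg u)^i(\deg v)^jM_\alpha^k(u,v)M_\alpha^l(u,v),
\]
and for $\alpha\neq0$ the inner sum is $1$-visible.
\end{proof}

The next lemma is due to \citet{gai2025}. We include a short proof.

\begin{lemma}\label{lem:complete}
If $\hom(F,G)=\hom(F,H)$ for all $F\in\gT_\infty^{(d)}$, then $G\equiv^A_dH$.
\end{lemma}
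\begin{proof}
Again let $d$ be finite. Let $\mathcal A_t$ be the span of the root functions $h_x$ on $V_G\sqcup V_H$, taken over parallel trees with a rooted skeleton of height at most $t$. Gluing roots shows that $\mathcal A_t$ is a unital algebra. For $t\le d$, its members have equal sums over $V_G$ and $V_H$. So it suffices to show, for $t\le d$, that $\mathcal A_t$ contains every function of $\psi^{(t)}$. This is clear for $t=0$.

Let $t\ge1$, $f\in\mathcal A_{t-1}$ and $k_1,\dots,k_s\ge0$. We claim that $u\mapsto\sum_vf(v)\prod_iA^{k_i}(u,v)$ lies in $\mathcal A_t$, where $v$ ranges over the graph containing $u$. If $s=0$, the function is constant. If $s\ge1$ and all $k_i\ge1$, drop repeated factors $A(u,v)$ and join a new root to the old one by parallel paths. If some $k_i=0$, the function is $f(u)\prod_iA^{k_i}(u,u)$, and each $A^k(u,u)$ is a constant or the rooted count of an edge or a cycle.

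Mixed moments determine a finite multiset. By induction, $\mathcal A_t$ therefore separates any two vertices with different colors $\psi^{(t)}$. A unital algebra on a finite set contains every function that is constant on the classes it does not separate.
\end{proof}

\subsection{Step 3: From weighted graphs to simple graphs}

A \emph{weighted graph} $\WW=(X,m,W)$ consists of a finite set $X$ of points, masses $m\in\mathbb Q_{>0}^X$, and a symmetric matrix $W\in\mathbb Q_{>0}^{X\times X}$. Its degree vector is $\deg=Wm$. We define $M_\WW$, for $M\in\gM$, from
\[
A_\WW=\diag(m)^{1/2}\,W\diag(m)^{1/2},\qquad D_\WW=\diag(\deg),
\]
and we put
\[
\hom(F,\WW)=\sum_{\varphi:V_F\to X}\ \prod_{u\in V_F}m(\varphi u)\prod_{uv\in E_F}W(\varphi u,\varphi v).
\]
On $\WW$ we run the refinement $\psi^{(t)}$ with pair colors $\omega(\xi,\eta)=(W(\xi,\eta),M_\WW^*(\xi,\eta))$. The initial color is $m(\xi)$ if $M=A$, and $(m(\xi),\deg\xi)$ otherwise. Equality of the color multisets defines $\WW\equiv^M_d\WW'$.

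\begin{lemma}\label{lem:realize}
Let $d\ge1$ and $\WW\equiv^M_d\WW'$. For $N\ge2$ there are graphs $G_N,G_N'$, with the same number $n_N\to\infty$ of vertices, such that:
\begin{enumerate}[label=\emph{(\alph*)},itemsep=0pt]
\item $G_N\equiv^M_dG'_N$.
\item For every $F$ there is $c_F>0$ such that $n_N^{-|V_F|}\hom(F,G_N)\to c_F\hom(F,\WW)$ and $n_N^{-|V_F|}\hom(F,G'_N)\to c_F\hom(F,\WW')$.
\item If $d\ge2$ and $M'\in\gM$ has different spectra on $\WW$ and $\WW'$, then it has different spectra on $G_N$ and $G'_N$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Construction.} Scaling the masses, or the weights, of both weighted graphs by a common factor multiplies each matrix and each homomorphism count by a common constant. So assume that the masses are integers and the weights are even integers. Fix an even integer $q$ larger than all weights. For a weight $w$ let $S_w=\{\pm1,\dots,\pm w/2\}\subset\mathbb Z_q$.

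Let $Y$ contain $Nm(\xi)$ elements of \emph{type} $\xi$ for each $\xi\in X$. Functions of points are applied to elements of $Y$ through their types. The graph $G_N$ has vertex set $Y\times\mathbb Z_q^Y$, and
\[
(a,r)\sim(b,s)\iff r_b-s_a\in S_{W(a,b)}.
\]
We call $\{a\}\times\mathbb Z_q^Y$ \emph{block $a$}. Define $Y'$ and $G_N'$ in the same way. The multisets of masses agree, so $|Y|=|Y'|$.

The graph is simple because $S_w=-S_w$ and $0\notin S_w$. With $\rho=q^{|Y|-1}$, a vertex of block $a$ has $\rho W(a,b)>0$ neighbors in block $b$, so its degree is $\rho N\deg a$. Two vertices of a block that agree in coordinate $b$ have the same neighbors in block $b$. Since $|Y|\ge2$, the graph is connected.

\emph{Proof of (b).} Map $V_F$ uniformly at random into $G_N$. With probability $1-O(1/N)$ the blocks hit are distinct. Given distinct blocks, different edges of $F$ test disjoint sets of coordinates. They are therefore preserved independently, with probabilities $W(a,b)/q$. This gives (b) with $c_F=q^{-|E_F|}(\sum_\xi m(\xi))^{-|V_F|}$.

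\emph{Invariant subspaces.} Let $\zeta=e^{2\pi\mathrm i/q}$. For $a,b\in Y$ and $j\in\mathbb Z_q\setminus\{0\}$, let $f_{a,b,j}$ take the value $\zeta^{jr_b}$ at $(a,r)$ and vanish outside block $a$. The complex functions on $G_N$ are the orthogonal sum of the following spaces, each invariant under $A$ and $D$.
\begin{enumerate}[label=(\Roman*),itemsep=0pt]
\item The functions that depend only on the type. In the basis of normalized indicator vectors, $A$ and $D$ act as $\rho NA_\WW$ and $\rho ND_\WW$.
\item For each $j$ and each unordered pair $\{a,b\}$, possibly with $a=b$, the span of $f_{a,b,j}$ and $f_{b,a,j}$. Direct summation gives
$Af_{a,b,j}=\rho\big(\sum_{\sigma\in S_{W(a,b)}}\zeta^{j\sigma}\big)f_{b,a,j}$.
\item The remainder. It is spanned by the characters on one block that involve at least two coordinates, and by the block-constant functions with sum zero on each type. Here $A=0$.
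\end{enumerate}

\emph{Proof of (a).} Let $\Delta=\alpha D$ if $M=M_\alpha$, and $\Delta=0$ if $M=\hat A$. Then $M^k-\Delta^k$ vanishes on (III). Adding its parts on (I) and (II) to $\Delta^k$ gives
\begin{equation}\label{eq:entries}
M^k\big((a,r),(b,s)\big)=\Delta^k\big((a,r),(b,s)\big)+\Phi_k(a,b)+
\begin{cases}
\Psi_k(a,b;\,r_b-s_a)&a\ne b,\\
\sum_{c\in Y}\Xi_k(a,c;\,r_c-s_c)&a=b.
\end{cases}
\end{equation}
Here $\Phi_k$ comes from (I), while $\Psi_k$ and $\Xi_k$ come from (II). By the descriptions above, these three functions depend on a pair $(a,b)$ only through
\[
\tau(a,b)=\big(\omega(a,b),\ \psi^{(0)}(a),\ \psi^{(0)}(b),\ [a=b]\big),
\]
and they do so in the same way for $G_N$ and $G_N'$. No degrees enter when $M=A$.

We show by induction on $t$ that if the types of $a\in Y$ and $a'\in Y'$ have the same color $\psi^{(t)}$, then so do any two vertices $(a,r)$ and $(a',r')$. For $t=0$ this holds because the diagonal of $M$ is that of $\Delta$. For $t\ge1$ there is a bijection $X\to X'$ that preserves $\psi^{(t-1)}$ and carries $\omega(a,\cdot)$ to $\omega(a',\cdot)$. It preserves masses and maps the type of $a$ to that of $a'$. So it lifts to a bijection $b\mapsto b'$ from $Y$ to $Y'$, sending $a$ to $a'$, with $\tau(a,b)=\tau(a',b')$ for all $b$.

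For $b\ne a$, choose a bijection $s\mapsto s'$ from block $b$ to block $b'$ such that $r'_{b'}-s'_{a'}=r_b-s_a$. On block $a$, define $s'$ by $r'_{c'}-s'_{c'}=r_c-s_c$ for all $c$. By \eqref{eq:entries}, the resulting bijection of vertices carries $M^*((a,r),\cdot)$ to $M^*((a',r'),\cdot)$. It preserves $\psi^{(t-1)}$ by induction and sends $(a,r)$ to $(a',r')$. This completes the induction. Points of equal color have equal mass, so (a) follows from Lemma~\ref{lem:walk}.

\emph{Proof of (c).} The eigenvalues of $M'$ on (II) and (III), with multiplicities, depend only on $N$, $q$ and the multiset of tuples
\[
\big(W(\xi,\eta),\,m(\xi),\,m(\eta),\,\deg\xi,\,\deg\eta,\,[\xi=\eta]\big),\qquad \xi,\eta\in X.
\]
One iteration determines the degrees, so two iterations determine this multiset. On (I), $M'$ acts as $M'_\WW$ times a positive constant that is common to both graphs.
\end{proof}

\subsection{Step 4: Signed F\"urer matrices}

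\subsubsection{Construction}

Let $B$ be a graph with at least three vertices, and let $E(x)$ be the set of edges at $x$. The \emph{fiber} above $x$ is
\[
X_x=\Big\{\xi\in\{\pm1\}^{E(x)}:\prod_{e\in E(x)}\xi_e=1\Big\},
\]
and $X$ is the disjoint union of the fibers. For $E'\subseteq E(x)$,
\begin{equation}\label{eq:characters}
\sum_{\xi\in X_x}\prod_{e\in E'}\xi_e=
\begin{cases}|X_x|&\text{if }E'=\emptyset\text{ or }E'=E(x),\\0&\text{otherwise.}\end{cases}
\end{equation}
For $e\in E(x)$, let $\phi_{x,e}\in\mathbb R^X$ equal $\xi_e$ on $X_x$ and zero elsewhere. For $e=xy$ put
\[
K_e=\phi_{x,e}\phi_{y,e}^\top+\phi_{y,e}\phi_{x,e}^\top .
\]
Equation \eqref{eq:characters} has three consequences. First, $K_eK_f=0$ if $e$ and $f$ lie on different threads, since a common endpoint is then a branch vertex. Second, $K_e\one=0$ if $e$ is inner. Third, $K_e\one=\phi_{x,e}$ if $e$ joins $x$ to a leaf.

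For $z\in\mathbb Q^{E_B}$ define
\[
\Kin=\sum_{e\text{ inner}}z_eK_e,\qquad \Kpe=\sum_{e\text{ pendant}}z_eK_e,\qquad g=\Kpe\one .
\]
Let $z^e$ be $z$ with the entry $z_e$ negated. We now define a weighted graph $\WW(z)$. It depends on a rational parameter $\gamma$, which we take large enough that all weights of $\WW(z)$ and of every $\WW(z^e)$ are positive.

\paragraph{The case $M=M_\alpha$.} The point set is $X\times\{1,2\}$, with unit masses. The points above $x$ are those in $X_x\times\{1,2\}$. Put
\[
K=\Kin+(1+\alpha)\Kpe,\qquad \vb=(b_1,b_2)^\top=(2,-1)^\top,\qquad\tilde K=K\otimes\vb\vb^\top .
\]
To make the weights positive we add a background matrix $R$. If $\alpha=-1$, let $R=Z$ be the all-ones matrix. Otherwise let $\va=(1,2)^\top$ and
\[
Z=J\otimes\va\va^\top,\qquad R=Z-\tfrac{\alpha}{1+\alpha}\diag(Z\one)+\mu I,
\]
with $\mu\in\mathbb Q$ so large that all entries of $R$ are positive. In both cases $R+\alpha\diag(R\one)=Z+\kappa I$ for a scalar $\kappa$. Also $\tilde KZ=Z\tilde K=0$, because $K\one=0$ in the first case and $\va^\top\vb=0$ in the second. Define
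\[
W=\tilde K-\alpha\diag(g\otimes\vb)+\gamma R .
\]
Since $b_1+b_2=1$, we have $\tilde K\one=(1+\alpha)\,g\otimes\vb$. Therefore
\begin{equation}\label{eq:affine}
\deg=g\otimes\vb+\gamma R\one,\qquad M_{\WW(z)}=\tilde K+\gamma(Z+\kappa I).
\end{equation}

\paragraph{The case $M=\hat A$.} Here we require that $B$ has no vertex of degree two. The point set is $X$. With $C=1+\sum_e|z_e|$, put
\[
K=\Kin,\qquad m=C\one+g,\qquad W=K+\gamma\,mm^\top .
\]
No inner edge shares a thread with a pendant edge, so $Km=0$. Therefore
\begin{equation}\label{eq:normalized}
\deg=\gamma\|m\|^2m,\qquad M_{\WW(z)}=\frac{K+\gamma\,mm^\top}{\gamma\|m\|^2}.
\end{equation}

\subsubsection{Hiding a twist}

If $M=A$, call every edge of $B$ \emph{movable}. Otherwise call only the inner edges movable.

\begin{lemma}\label{lem:properties}
Let $e$ and $f$ be distinct movable edges.
\begin{enumerate}[label=\emph{(\alph*)},itemsep=0pt]
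\item Each point has the same initial color in $\WW(z)$ and $\WW(z^e)$.
\item If the thread of $e$ avoids $x$ and $\xi$ lies above $x$, then $\omega(\xi,\cdot)$ is the same in $\WW(z)$ and $\WW(z^e)$.
\item If $e$ and $f$ meet at $y$, there is an isomorphism $\WW(z^e)\to\WW(z^f)$ that moves only points above $y$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For $M=A$ the initial color is constant. Otherwise $e$ is inner, so $g$ is unchanged, and hence so are the masses and degrees.

(b) Write $K=\sum_PK_P$, where $K_P$ collects the terms of the thread $P$. Then $K^j=\sum_PK_P^j$ for $j\ge1$, and the rows of $K_P^j$ above $x$ vanish unless $x$ lies on $P$. So the rows of $K^j$ above $x$ do not depend on $z_e$. Now use \eqref{eq:affine} with $\tilde KZ=0$, or \eqref{eq:normalized} with $Km=0$. Each power of $M_{\WW(z)}$ is a linear combination of positive powers of $\tilde K$ (respectively $K$) plus a further matrix, and neither the coefficients nor that matrix change when $z_e$ is negated. The row of $W$ is unchanged by its definition, since $g$ can change only when $\alpha=0$.

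(c) Negate the coordinates $e$ and $f$ on $X_y$. This permutation negates $K_e$ and $K_f$. It fixes every other $K_{e'}$, the vector $\one$ and the matrix $R$.
\end{proof}

\begin{lemma}\label{lem:hide}
Let $Q$ be a $d$-obstruction in $B$ whose edges are all movable. Then $\WW(z)\equiv^M_d\WW(z^e)$ for every $e\in E_Q$.
\end{lemma}
\begin{proof}
All edges in this proof belong to $Q$. Call two edges \emph{$x$-linked} if they are joined by a sequence of edges in which consecutive ones meet at a vertex other than $x$. Call $(x,e)$ \emph{$t$-safe} if each point above $x$ has the same color $\psi^{(t)}$ in $\WW(z)$ and $\WW(z^e)$. Every pair is $0$-safe by Lemma~\ref{lem:properties}(a).

By Lemma~\ref{lem:properties}(c), the weighted graphs $\WW(z^e)$ are isomorphic to each other by maps that preserve each fiber. So for finite $d$ it suffices to find, for each $x$, one edge $e$ such that $(x,e)$ is $d$-safe. If $e$ and $f$ are $x$-linked, the isomorphism can be chosen to fix every point above $x$. In that case $(x,e)$ is $t$-safe exactly when $(x,f)$ is. We use the following rule.

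\begin{quote}
$(*)$ Suppose that $(x,e)$ is $(t-1)$-safe. Suppose also that for every $y\in V_B$ there is an edge $f$ such that $f$ is $x$-linked to $e$, the thread of $f$ avoids $x$, and $(y,f)$ is $(t-1)$-safe. Then $(x,e)$ is $t$-safe.
\end{quote}
To prove $(*)$, fix $\xi$ above $x$ and a vertex $y$. Consider the multiset of pairs $(\omega(\xi,\eta),\psi^{(t-1)}(\eta))$ with $\eta$ above $y$. It agrees term by term in $\WW(z)$ and $\WW(z^f)$, by Lemma~\ref{lem:properties}(b) and the safety of $(y,f)$. It agrees in $\WW(z^f)$ and $\WW(z^e)$ by the isomorphism fixing $\xi$. Taking the union over $y$ gives $(*)$.

\emph{Case (i): $Q$ is a cycle.} Any two edges are $x$-linked, for every $x$. The branch vertices cut $Q$ into at least three threads, and $x$ lies on at most two of them. By $(*)$ and induction, every pair is $t$-safe for every $t$. This also covers $d=\infty$.

\emph{Case (ii): $Q$ is a path.} Let $v_0,v_{2d+1}$ be its ends and $v_1,\dots,v_{2d}$ the separating branch vertices in order. For $0\le i\le2d$ pick an edge $e_i$ between $v_i$ and $v_{i+1}$. For $1\le i\le 2d$, say that $x$ is \emph{beyond} $v_i$ if it lies in the component of $B-v_i$ that contains $v_{2d+1}$. A vertex beyond $v_{i+1}$ is also beyond $v_i$. Put $p(v_i)=i-\frac12$ for $1\le i\le 2d$. For every other vertex $x$, let $p(x)$ be the number of $i$ such that $x$ is beyond $v_i$. Two properties follow.
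\begin{enumerate}[label=(\arabic*),itemsep=0pt]
\item If $|p(x)-i|\ge1$, the thread of $e_i$ avoids $x$. Indeed, this thread stays connected when a branch vertex is deleted. So each of its vertices equals $v_i$ or is beyond it (if $i\ge1$), and none is beyond $v_{i+1}$ (if $i<2d$).
\item The edges $e_i$ with $i>p(x)$ are pairwise $x$-linked, and so are those with $i<p(x)$. This is clear for $x\in\{v_1,\dots,v_{2d}\}$. For other $x$, the first group lies on the part of $Q$ from $v_{p(x)+1}$ onward and the second on the part up to $v_{p(x)}$. When the group is nonempty, that part avoids $x$.
\end{enumerate}
We claim that for $0\le t\le d$,
\[
p(x)\le2d-t\ \Rightarrow\ (x,e_{2d})\text{ is $t$-safe},\qquad
p(x)\ge t\ \Rightarrow\ (x,e_0)\text{ is $t$-safe}.
\]
We use induction on $t$. Properties (1) and (2) are symmetric under reversing the indices, so it is enough to prove the first implication. Let $t\ge1$ and $p(x)\le2d-t$, and put $j=2d-t+1$. The pair $(x,e_{2d})$ is $(t-1)$-safe. Since $p(x)+1\le j\le 2d$, the edges $e_j$ and $e_{2d}$ are $x$-linked and their threads avoid $x$. Now apply $(*)$. If $p(y)\le j$, take $f=e_{2d}$, for which $(y,f)$ is $(t-1)$-safe by induction. If $p(y)>j$, take $f=e_j$. This edge is $y$-linked to $e_0$, and $(y,e_0)$ is $(t-1)$-safe because $p(y)>j>t-1$.

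This proves the claim. For $t=d$, every vertex $x$ satisfies one of its two hypotheses.
\end{proof}

\subsection{Step 5: Excluding all other patterns}

Let $F$ lie outside the class listed in Theorem~\ref{thm:main}. Then $F$ has at least three vertices. Let $F^\circ$ be $F$ with its leaves deleted, and let $j_u$ be the number of leaves adjacent to $u\in V_{F^\circ}$. We use two kinds of base graph.
\begin{itemize}[leftmargin=20pt,itemsep=0pt]
\item $F^+$ is obtained from $F$ by attaching one new leaf to each vertex of $F^\circ$. It has no vertex of degree two.
\item Call $S\subseteq E_{F^\circ}$ \emph{admissible} if its edges are pairwise disjoint, their endpoints have degree two in both $F$ and $F^\circ$, and contracting them creates no multiple edges. The graph $F_S$ is obtained from $F$ by contracting each edge of $S$ and attaching a new leaf to the resulting vertex, which becomes a branch vertex. Note that $F_\emptyset=F$.
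\end{itemize}

\begin{lemma}\label{lem:obstruction}
There is a $d$-obstruction of movable edges in $B$, where $B=F$ if $M=A$, $B=F^+$ if $M=\hat A$, and $B=F_S$ for some admissible $S$ if $M=M_\alpha$ with $\alpha\neq0$.
\end{lemma}
\begin{proof}
\emph{The case $M=A$.} Let $U$ be the set of vertices of degree other than two. It is nonempty because $F$ is not a cycle. A cycle through three vertices of $U$ is an obstruction. If there is none, Fact~\ref{fact:skeleton}(a) gives a skeleton whose non-leaf vertices are branch vertices. Its depth exceeds $d$, so Fact~\ref{fact:skeleton}(b) gives an obstruction.

\emph{The case $M=\hat A$.} Every vertex of $F^\circ$ is a branch vertex of $F^+$, so any cycle of $F$ is an obstruction. If there is none, $F$ is a tree of depth at least $d+2$ and contains a path with $2d+3$ edges. Delete the first and last edge of this path.

\emph{The case $\alpha\neq0$.} If $F$ is a cycle, its length is at least six, and we let $S$ consist of three disjoint edges. Otherwise let $U$ be the set of $u\in V_{F^\circ}$ with $j_u\ge1$ or $\deg_{F^\circ}u\ne2$. This set is nonempty. Each of its vertices with at least two neighbors in $F^\circ$ is a branch vertex of $F$. Consider the segments of $F^\circ$. In each of the following situations, $S$ is admissible and $F_S$ has a cycle with three branch vertices.
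\begin{itemize}[leftmargin=20pt,itemsep=0pt]
\item A cycle contains three vertices of $U$. Take $S=\emptyset$.
\item A closed segment has length at least five. Take two disjoint edges on it that avoid $U$.
\item An open segment of length at least three lies on a cycle. Take its second edge.
\end{itemize}
Suppose that none of these occurs. Apply Fact~\ref{fact:skeleton}(a) to $F^\circ$, choosing on each closed segment a vertex farthest from $U$. An open segment $w_0w_1\cdots w_k$ with $k\ge3$ lies on no cycle, so it is the only path replacing its skeleton edge. Subdivide that skeleton edge at the vertices $w_{2i}$ with $0<2i<k$, and put the edges $w_{2i-1}w_{2i}$ into $S$. The set $S$ obtained from all such segments is admissible.

The resulting skeleton $T$ presents $F^\circ$ as a $2$-parallel tree and contains every $u$ with $j_u\ge1$. Since $F\notin\gT_2^{(d)+}$, the depth of $T$ exceeds $d$. Contracting $S$ leaves $F^\circ$ a parallel tree with skeleton $T$. All its edges are inner in $F_S$, and every non-leaf vertex of $T$ is a branch vertex of $F_S$. Fact~\ref{fact:skeleton}(b) now gives the obstruction.
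\end{proof}

\begin{lemma}\label{lem:count}
Let $B$ be as in Lemma~\ref{lem:obstruction} and let $e$ be a movable edge. There are $z$ and $\gamma$ such that $\hom(F,\WW(z))\ne\hom(F,\WW(z^e))$.
\end{lemma}
\begin{proof}
Summing over the images of the leaves gives
\begin{equation}\label{eq:core}
\hom(F,\WW(z))=\sum_{\varphi}\ \prod_{uv\in E_{F^\circ}}W(\varphi u,\varphi v)\prod_{u\in V_{F^\circ}}m(\varphi u)\,(\deg\varphi u)^{j_u},
\end{equation}
where $\varphi$ maps $V_{F^\circ}$ to the points.

Call a function on the points \emph{basic} if it is supported above a single vertex $x$ and equals $\prod_{f\in E'}\xi_f$ there, for some $E'\subseteq E(x)$. When the points are pairs $(\xi,i)$, we also allow a factor $b_i^k$ with $k\ge0$. A product of basic functions is basic or zero. By \eqref{eq:characters} and $2^k+(-1)^k>0$, the sum of a basic function is nonnegative, and it is positive if $E'=E(x)$.

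\emph{The case $M=\hat A$.} Take $z=\one$. By \eqref{eq:normalized}, the right side of \eqref{eq:core} is $(\gamma\|m\|^2)^{\sum_u j_u}$ times a polynomial in $\gamma$, and the prefactor is the same for $z$ and $z^e$. The constant term of the polynomial is
\[
\Sigma(z)=\sum_\varphi\prod_{uv\in E_{F^\circ}}\Kin(\varphi u,\varphi v)\prod_{u\in V_{F^\circ}}\big(C+g(\varphi u)\big)^{j_u+1}.
\]
Keep $C$ fixed and expand $\Sigma$ in the variables $z_f$. Each term factors into sums of basic functions, so all coefficients are nonnegative. Consider the term in which each edge of $F^\circ$ uses its own variable, and the $j_u+1$ factors at $u$ use the $j_u+1$ pendant edges of $F^+$ at $u$. It contributes $\prod_u|X_u|>0$ to the coefficient of $\prod_{f\in E_B}z_f$. Hence $\Sigma(\one)>\Sigma(\one^e)$, and the two counts differ for all large $\gamma$.

\emph{The case $M=M_\alpha$.} Here $B=F_S$, with $S=\emptyset$ if $\alpha=0$. The right side of \eqref{eq:core} is a polynomial in $z$ and $\gamma$. We show that at $\gamma=0$ the coefficient of $\pi=\prod_{f\in E_B}z_f$ is nonzero. The difference of the two counts is then a nonzero polynomial. So we can first choose $z$ for which it is nonzero at $\gamma=0$, and then choose $\gamma$ large.

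Set $\gamma=0$, so that $\deg=g\otimes\vb$. Suppose that $\varphi u$ lies above a leaf of $B$ with pendant edge $f$. Then $\deg\varphi u=0$, and the row $W(\varphi u,\cdot)$ is divisible by $z_f$. Either $j_u\ge1$, or $u$ has two neighbors in $F^\circ$. So the term of $\varphi$ is zero or divisible by $z_f^2$, and it does not contribute to $\pi$. We may therefore replace $W$ in \eqref{eq:core} by
\[
\Kin\otimes\vb\vb^\top-\alpha\diag(g\otimes\vb).
\]
Only the first summand contains the variables of inner edges, and $B$ has $|E_{F^\circ}|-|S|$ inner edges. So each term contributing to $\pi$ uses the diagonal summand on exactly $|S|$ edges of $F^\circ$. Such an edge forces its two ends to have the same image. After identifying these ends, the term factors as $(-\alpha)^{|S|}$ times a product of sums of basic functions, where $0^0=1$. In particular, no two terms have opposite signs.

One term is nonzero. Let each edge of $F$ outside $S$ use the variable of its image in $F_S$, and let each edge of $S$ use the variable of the pendant edge attached in its place. Then each non-leaf vertex $x$ of $B$ contributes the sum of a basic function with $E'=E(x)$, which is positive.
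\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The listed patterns are countable by Lemma~\ref{lem:positive}. For any other $F$, Lemmas~\ref{lem:obstruction}, \ref{lem:hide} and~\ref{lem:count} give weighted graphs $\WW(z)\equiv^M_d\WW(z^e)$ with different values of $\hom(F,\cdot)$. Lemma~\ref{lem:realize}(a,b) turns them into the simple graphs required by the first item. This also shows that $F\notin\gF^{M,(d)}$.

Homomorphism expressivity exists for $A$ by Lemma~\ref{lem:complete}. Now let $M\ne A$. Theorem~\ref{thm:incomparable}, whose proof uses only Steps~1, 3 and~4, gives graphs $G\equiv^A_\infty H$ on which $M$ has different spectra. They have equal homomorphism counts from all parallel trees, and hence from all of $\gF^{M,(d)}$. But $G\not\equiv^M_dH$ by Lemma~\ref{lem:walk}.
\end{proof}

\section{Proof of Theorem~\ref{thm:incomparable}}\label{app:incomparable}

Let $B$ be a triangle with edges $e_1,e_2,e_3$ and one leaf attached to each of its vertices, and let $z=\one$. The triangle is an obstruction, so $\WW(z)\equiv^M_\infty\WW(z^{e_1})$ by Lemma~\ref{lem:hide}. By Lemma~\ref{lem:realize}(a,c), it suffices to find one $\gamma$ such that, for every $M'\ne M$, some trace $\tr(M')^k$ differs on these two weighted graphs.

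Keep the masses and degrees fixed, and view this trace as a polynomial in $z_{e_1},z_{e_2},z_{e_3}$. By the permutation in Lemma~\ref{lem:properties}(c), it is invariant under negating any two of these variables. So the difference of the two traces is twice the sum of the terms that are odd in all three.

When $M=M_\alpha$, we now write $\phi_{x,e}$ for $\phi_{x,e}\otimes\vb$ and $K_e$ for $K_e\otimes\vb\vb^\top$. For a diagonal matrix $\Theta$ and any ordering of the three edges,
\begin{equation}\label{eq:triangle}
\tr(K_{e_1}\Theta K_{e_2}\Theta K_{e_3}\Theta)=\prod_x\theta_x,\qquad\theta_x=\phi_{x,e}^\top\Theta\,\phi_{x,f}.
\end{equation}
Here $x$ ranges over the vertices of the triangle, and $e,f$ are the two triangle edges at $x$. If $p$ is the pendant edge at $x$, then $\xi_e\xi_f=\xi_p=g(\xi)$ on the four elements of $X_x$.

\emph{Case 1: $M=\hat A$ and $M'=M_{\alpha'}$.} The matrix $M'$ is similar to $W\diag(m)+\alpha'D$. In the trace of its cube, the terms odd in all three variables are copies of \eqref{eq:triangle} with $\Theta=\diag(m)$. We get $\theta_x=\sum_\xi\xi_p(C+\xi_p)=4\neq0$.

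\emph{Case 2: $M=M_\alpha$ and $M'=\hat A$.} Write $R\one=\one\otimes(h_1,h_2)^\top$, so that $\deg(\xi,i)=b_i\xi_p+\gamma h_i$ above $x$. The matrix $M'$ is similar to $WD^{-1}$. The trace of its cube gives copies of \eqref{eq:triangle} with $\Theta=D^{-1}$, and
\[
\theta_x=\sum_{\xi,i}\frac{b_i^2\,\xi_p}{b_i\xi_p+\gamma h_i}=\sum_{i=1}^2\frac{4b_i^3}{b_i^2-\gamma^2h_i^2}.
\]
This rational function of $\gamma$ equals $4$ at $\gamma=0$. So it is nonzero for all large $\gamma$.

\emph{Case 3: $M=M_\alpha$ and $M'=M_{\alpha'}$ with $\alpha'\ne\alpha$.} By \eqref{eq:affine}, $M'=\sum_iz_{e_i}K_{e_i}+\Omega$, where
\[
\Omega=(1+\alpha)\sum_{p\text{ pendant}}K_p+\gamma(Z+\kappa I)+(\alpha'-\alpha)D .
\]
Every edge of $B$ is a thread by itself, and $K_eZ=0$ for inner $e$. So for distinct triangle edges $e,f$ we have $K_eK_f=0$ and $K_e\Omega K_f=(\alpha'-\alpha)K_eDK_f$. Expand $\tr(M')^6$ into cyclic words. A nonzero word containing all three $K_{e_i}$ needs a letter $\Omega$ at each change from one edge to another, so it alternates between the $K_{e_i}$ and $\Omega$. Each such word equals $(\alpha'-\alpha)^3$ times \eqref{eq:triangle} with $\Theta=D$. Here $\theta_x=4(b_1^3+b_2^3)=28\ne0$.

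Only Case~2 restricts $\gamma$, and it concerns a single matrix $M'$. Hence one large $\gamma$ works for all $M'\neq M$ at once.\qed

\section{Proof of Theorem~\ref{thm:loops}}\label{app:loops}

The diagonal of $M$ determines the degrees, and its off-diagonal support is the edge set. So the induction of Lemma~\ref{lem:positive} shows that $\gT_1^{(d)+}\subseteq\gF^{M,(d)}$.

For $F\notin\gT_1^{(d)+}$, take the two weighted graphs constructed for $\hat A$ in Step~5. In the proof of Lemma~\ref{lem:realize}, replace $S_w$ by $\{0,q/2\}\cup\{\pm1,\dots,\pm(w/2-1)\}$. This is again a symmetric set of size $w$, but now every vertex receives a loop. Let $G_N$ and $G'_N$ be the graphs with these loops deleted. Their matrices $A+I$ and $D+I$ play the roles of $A$ and $D$ in that proof, so \eqref{eq:entries} holds for $M$ with $\Delta=0$. The initial color on block $a$ is $1/(\rho N\deg a)$, which is determined by $\psi^{(0)}(a)$. The same induction therefore gives $G_N\equiv^M_dG_N'$. Maps into distinct blocks use no loops, so the limits in Lemma~\ref{lem:realize}(b) are unchanged. Hence $F\notin\gF^{M,(d)}$.\qed

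\end{document}
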